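# Approximation Capacity of Parametrized Quantum Circuits with Bounded Observables: A Sharp Threshold for Data Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametrized quantum circuits (PQCs) with one encoding layer approximate continuous, integrable and Sobolev functions once their frequencies exhaust the integers and the data are rescaled into a cube of side $L<2\pi$. These theorems place no limit on the norm of the observable, which controls the measurement cost, and they make all such normalizations look equally good. We ask which normalizations keep a given encoding universal when the observable stays bounded. For nested Hamiltonian families with integer spectra we find a critical side length $2\pi\Delta$, where $\Delta$ is the density of the highly redundant frequencies. Below it, every bounded target can be approximated in $C^0$, $L^p$ or $H^k$ with an observable whose norm is a fixed multiple of the supremum of the target. Above it, no bound on the observable brings the worst-case mean square error below $\frac12(1-2\pi\Delta/L)$. The critical length takes every value in $[0,2\pi]$ on universal Hamiltonian families, and it vanishes for the ternary and Golomb encodings. For real spectra, we determine exactly when some normalization works.

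## 1 Introduction

Parametrized quantum circuits are among the standard models of quantum machine learning. An encoding gate writes the input into a quantum state, trainable gates act before and after it, and the output is the expectation value of an observable $M$. A basic question about such a model is which functions it can approximate, on which domain and in which distance.

Schuld, Sweke and Meyer [1] proved that one encoding layer suffices for approximation in $L^2$, provided that the eigenvalue differences of the encoding Hamiltonians exhaust the integers. Manzano, Dechant, Tura and Dunjko [2] extended this to $L^p$, $C^0$ and $H^k$. For the last two spaces they normalize the data into a cube whose side is shorter than the period. They propose $[-\frac\pi2,\frac\pi2]^N$ and note that $[-1,1]^N$ serves as well.

In both works, $\|M\|$ may grow without limit as the error decreases. A device measures a fixed observable and rescales the result, and the rescaling amplifies the sampling noise. Holzer and Turkalj [3] pointed out the dependence of $M$ on the target as a weakness of the universality theorem. Universality with a fixed readout is known for particular re-uploading circuits [4–6], and qubits can be traded against observable norm in generative models [7]. It is also known that the redundancy of a frequency governs the typical size of its coefficient [8, 9], and that product-state encodings impose ceilings on individual coefficients [10]. None of these results answers the following question, which to our knowledge has not been asked: *how far must the data be rescaled for a given encoding to be universal with a bounded observable?*

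We give two results. The first is an exact threshold for the side length of the normalization cube. It is $2\pi$ times the density of the frequencies that occur between a positive density of pairs of eigenvalues. The remaining frequencies have no effect on the threshold, although each of them separately can be produced with an observable of norm one.

The second result connects the threshold with the density of the eigenvalues. Some normalization works if and only if this density is positive, and we find the largest cube that a given density guarantees.

These results separate encodings and normalizations that [1, 2] treat alike. The ternary and Golomb encodings [11, 12, 3] maximize the number of frequencies, yet no normalization makes them universal with bounded observables. There is also a universal Hamiltonian family for which $[-1,1]^N$ works and $[-\frac\pi2,\frac\pi2]^N$ fails.

The threshold resembles the Nyquist density of sampling theory, and the proofs borrow several classical ideas. We use the completeness of exponentials of sufficient density [13], Landau's eigenvalue count [14], Furstenberg's correspondence principle [15], the almost periodic structure of difference sets [16], and the splitting of a matrix pattern into sparse rows and sparse columns from the theory of Schur multipliers (see [17]). The main new steps are the intersection of independent copies of the spectrum (Lemmas 2 and 3) and an inequality that sums over arbitrarily many frequency scales (Lemma 5).

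Section 2 states the threshold, and Section 3 relates it to the density of the eigenvalues. Section 4 contains examples and Section 5 the conclusions. The proofs are in the appendices.

## 2 PQCs and universal approximation with bounded observables

We use the model of [1, 2]. A family $\{H_m\}$ of finite-dimensional Hamiltonians defines the functions

$$
f(x)=\langle\Gamma|S_{H_m}^\dagger(x)\,M\,S_{H_m}(x)|\Gamma\rangle,\qquad S_H(x)=e^{-ix_1H}\otimes\cdots\otimes e^{-ix_NH}, \tag{1}
$$

where the state $|\Gamma\rangle$ and the observable $M$ are arbitrary. The family is *universal* if, for every $K$, the eigenvalue differences of some $H_m$ include $-K,\dots,K$. Targets are real valued, and the data are normalized to the cube $U_L=[-\frac L2,\frac L2]^N$. The known result reads as follows.

**Theorem 1 (Convergence with unrestricted observables)** [1, 2]. *Let $\{H_m\}$ be universal and $L<2\pi$. The functions (1) are dense in $C^0(U_L)$, in $L^p(U_L)$ for $1\le p<\infty$, and in $H^k(U_L)$.*

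**Definition 1.** The family is *nested* if, after adding a multiple of the identity to each $H_m$, the spectra increase with $m$. We write $\Lambda$ for their union. We write $\mathcal M_B$ for the set of functions (1) with $\|M\|\le B$, where $m$ and $|\Gamma\rangle$ are arbitrary.

Every family obtained by adding one encoded subsystem at a time is nested. Expanding $|\Gamma\rangle$ in joint eigenspaces shows that $\mathcal M_B$ consists exactly of the functions

$$
f(x)=\sum_{a,b\in E^N}\gamma_aM_{ab}\gamma_b\,e^{i(a-b)\cdot x}, \tag{2}
$$

where $E\subset\Lambda$ is finite, $\gamma$ is a nonnegative unit vector, and $(M_{ab})$ is Hermitian with norm at most $B$. Formula (2) defines a class $\mathcal M_B(\Lambda)$ for every $\Lambda\subset\mathbb R$. Degeneracies and ancillas do not enlarge it.

The class $\mathcal M_B$ also describes a fixed readout. The operator $M/B$ is a diagonal block of a traceless Hermitian unitary of twice the dimension. Hence $\mathcal M_B$ is what one obtains by adding an ancilla qubit, measuring Pauli $Z$ after the last trainable block, and multiplying the result by $B$.

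Recall that the upper Banach density of $A\subset\mathbb Z$ is

$$
d^*(A)=\lim_{T\to\infty}\ \sup_{t\in\mathbb Z}\frac{|A\cap[t+1,t+T]|}{T}.
$$

**Definition 2.** Let $\Lambda\subset\mathbb Z$. The *redundancy density* of a frequency $n\in\mathbb Z$ is $\rho(n)=d^*(\Lambda\cap(\Lambda-n))$. We set

$$
\Omega_\tau=\{n\in\mathbb Z:\rho(n)>\tau\},\qquad \Delta=\lim_{\tau\downarrow0}d^*(\Omega_\tau),
$$

and call $2\pi\Delta$ the *critical length*.

The sets $\Omega_\tau$ are symmetric and grow as $\tau$ decreases. In additive combinatorics their elements are called popular differences [18].

**Theorem 2 (Convergence below the critical length).** *Let $\{H_m\}$ be nested with $\Lambda\subset\mathbb Z$, and let $0<L<2\pi\Delta$. There is a constant $C=C(\Lambda,L,N)$ with the following property. Let $\mathcal X$ be $C^0(U_L)$, $L^p(U_L)$ with $1\le p<\infty$, or $H^k(U_L)$. For every bounded $f^*\in\mathcal X$ and every $\epsilon>0$, some model (1) satisfies*

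$$
\|f-f^*\|_{\mathcal X}<\epsilon\qquad\text{and}\qquad\|M\|\le C\|f^*\|_\infty .
$$

We prove this in Appendix A. In contrast to Theorem 1, the family need not be universal. Moreover, the norm of the observable depends neither on the accuracy nor on the oscillations of the target. A sampling error $\epsilon$ therefore costs $O(\|f^*\|_\infty^2/\epsilon^2)$ measurements.

On longer cubes the conclusion fails even for the mean square error.

**Theorem 3 (Obstruction above the critical length).** *Let $\Lambda\subset\mathbb Z$ and $2\pi\Delta<L\le2\pi$. For every $B$ there is a smooth $f^*$ with $|f^*|\le1$ such that every $f\in\mathcal M_B(\Lambda)$ satisfies*

$$
\frac1{L^N}\int_{U_L}|f-f^*|^2\,dx\ \ge\ \frac12\Big(1-\frac{2\pi\Delta}{L}\Big).
$$

The right-hand side is independent of $B$, and the number of qubits is unrestricted. For a family that is not nested, the theorem applies with any $\Lambda$ that contains a translate of each spectrum.

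The target in Theorem 3 depends on $B$. A single continuous target, however, defeats any prescribed growth of the observable.

**Corollary 1 (No bound in terms of the accuracy).** *In the setting of Theorem 3, let $(B_j)$ be any sequence of positive numbers. For every $f^*$ in a dense $G_\delta$ subset of $C^0(U_L)$, the $L^2$ distance from $f^*$ to $\mathcal M_{B_j}$ exceeds $1/j$ for infinitely many $j$.*

Both statements are proved in Appendix B.

A large observable with small variance does not avoid the obstruction. If $\langle M^2\rangle\le V$ for all inputs in $U_L$, then replacing the eigenvalues of modulus above $V/\epsilon$ by zero changes the output on $U_L$ by at most $\epsilon$.

A bound on enough derivatives does avoid it. For a universal nested family, Lemma 1 below realizes any real trigonometric polynomial with $\|M\|$ at most the sum of the moduli of its coefficients (compare [19]). So if $k>N/2$, an observable of norm $O(\|f^*\|_{H^k})$ suffices for every $L<2\pi$. The critical length decides whether the amplitude of the target alone controls the cost.

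## 3 Connections with the density of the eigenvalues

The density $D=d^*(\Lambda)$ of the eigenvalues is easier to read off than $\Delta$. It gives the following guarantee.

**Theorem 4 (Critical length and eigenvalue density).** *Let $\Lambda\subset\mathbb Z$.*

1. *If $D=0$, then $\Delta=0$. If $D>0$, then $\Delta\ge1/\lfloor1/D\rfloor$.*
2. *For every $D\in(0,1]$, equality holds for some nested universal family of density $D$.*
3. *Every $\Delta\in[0,1]$ is attained by a nested universal family.*

The inequality comes from the classical covering argument for difference sets [20]. Thus $D>\frac12$ permits every $L<2\pi$, $D>\frac13$ permits every $L<\pi$, and $D>\frac14$ permits $[-1,1]^N$. None of these three densities can be lowered.

The qualitative part holds without integrality. Write $\lfloor\Lambda\rfloor=\{\lfloor\lambda\rfloor:\lambda\in\Lambda\}$.

**Theorem 5 (Real spectra).** *Let $\{H_m\}$ be any nested family.*

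1. *If $d^*(\lfloor\Lambda\rfloor)>0$, the conclusion of Theorem 2 holds for all sufficiently small $L$.*
2. *If $d^*(\lfloor\Lambda\rfloor)=0$, then for every $L>0$ and every $B$ there is a smooth $f^*$ with $|f^*|\le1$ for which every $f\in\mathcal M_B$ has mean square error at least $\frac13$ on $U_L$.*

Appendix C contains the proofs of Theorems 4 and 5.

## 4 Examples

The critical length can often be computed exactly. If $\Lambda=P+q\mathbb N_0$ up to finitely many points, with $P$ finite, then $\Delta$ is the fraction of residues modulo $q$ that lie in $P-P$. All families in the following table are universal.

| Encoding | $\Lambda$ | $D$ | Critical length |
|---|---|---|---|
| Pauli, $\frac12\sum_i\sigma^{(i)}$ | $\mathbb N_0$ | $1$ | $2\pi$ |
| Binary, $\frac12\sum_i2^{i-1}\sigma^{(i)}$ | $\mathbb N_0$ | $1$ | $2\pi$ |
| Periodic | $\{0,1,3\}+7\mathbb N_0$ | $3/7$ | $2\pi$ |
| Ladder with two extra levels | $3\mathbb N_0\cup\{1,2\}$ | $1/3$ | $2\pi/3$ |
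| Ternary, $\frac12\sum_i3^{i-1}\sigma^{(i)}$ | base-3 digits in $\{0,1\}$ | $0$ | $0$ |

The fourth row distinguishes the two normalizations of [2], because $2<2\pi/3<\pi$. On $[-1,1]^N$ this family is universal with bounded observables. On $[-\frac\pi2,\frac\pi2]^N$ its worst-case mean square error is at least $1/6$ for every $B$.

The ternary spectrum occupies only $2^j$ residues modulo $3^j$, which gives $D=0$. Two parallel copies of it have $\Lambda=\mathbb N_0$, so doubling the number of qubits moves the critical length from $0$ to $2\pi$.

An integer Golomb ruler has at most $\sqrt{2T}+1$ points in an interval of length $T$. Placing any sequence of such rulers on the line with growing gaps gives a set with $D=0$. Hence no normalization helps Golomb encodings.

At the critical length itself, both behaviours occur. Take $N=1$ and $L=\pi$. For $\Lambda=2\mathbb N_0$, every model has equal values at $\pm\frac\pi2$, so uniform approximation fails. For $\Lambda=2\mathbb N_0\cup\{1\}$, which has the same $\Delta$, it succeeds with bounded observables. One subtracts a multiple of $\sin x$ to make the target $\pi$-periodic and realizes its Fejér means by identity (4) below, with $G=\mathbb Z$ and $x$ replaced by $2x$.

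## 5 Conclusions

When the observable is bounded, the encoding dictates the data normalization. For nested integer spectra the admissible side lengths end at $2\pi\Delta$, and containing every integer frequency is neither necessary nor sufficient for universality. Saving qubits by making the spectrum sparse has a limit: once the density of the eigenvalues is zero, no rescaling restores universality at bounded measurement cost.

As in [1, 2], the trainable blocks are arbitrary unitaries, and we make no claim about gate counts or trainability. The constant in Theorem 2 is not explicit. For real spectra we have decided whether a good normalization exists, but have not found its largest length. The corresponding threshold for a fixed number of re-uploading layers also remains open.

## Appendix A: Proof of Theorem 2

For $\Lambda=\mathbb Z$, one can use the Toeplitz matrix of the target as the observable. In general, we keep only its columns in a set $G$ of positive density, and we synthesize its rows from a set $A$ of density above $L/2\pi$. We choose these sets so that $A\times G$ splits into a fixed number of blocks, each of which can be translated into $\Lambda\times\Lambda$ after truncation.

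### A.1 Sums of models

A *cross term of weight $w$* on $\Lambda\subset\mathbb R$ is a function

$$
g(x)=\sum_{a,b\in E^N}\alpha_aX_{ab}\alpha'_b\,e^{i(a-b)\cdot x},
$$

where $E\subset\Lambda$ is finite, $\alpha,\alpha'$ are nonnegative vectors, $X$ is any matrix, and $\|\alpha\|\,\|X\|\,\|\alpha'\|\le w$.

**Lemma 1.** *If $g_1,\dots,g_r$ are cross terms of weights $w_1,\dots,w_r$, then $\operatorname{Re}\sum_lg_l\in\mathcal M_{w_1+\dots+w_r}$. In particular, $\mathcal M_B+\mathcal M_{B'}\subset\mathcal M_{B+B'}$, and $\mathcal M_B$ is convex.*

*Proof.* We may assume that $E$ is common to all terms, that $\alpha^l,\alpha'^l$ are unit vectors, that $\|X^l\|\le w_l$ with $w_l>0$, and that $\sum_l w_l=1$. Define a unit vector $\gamma$ by

$$
\gamma_a^2=\tfrac12\sum_lw_l\big((\alpha^l_a)^2+(\alpha'^l_a)^2\big).
$$

Put $P_l=\operatorname{diag}(\alpha^l_a/\gamma_a)$ and $Q_l=\operatorname{diag}(\alpha'^l_a/\gamma_a)$, with $0/0=0$. Let $M$ be the Hermitian part of $\sum_lP_lX^lQ_l$. Then (2) equals $\operatorname{Re}\sum_lg_l$, and for every vector $v$,

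$$
|\langle v,Mv\rangle|\le\sum_lw_l\|P_lv\|\|Q_lv\|\le\tfrac12\sum_lw_l\big(\|P_lv\|^2+\|Q_lv\|^2\big)\le\|v\|^2.\qquad\square
$$

### A.2 Stationary sets

The density $d(\cdot)$ and the lower density are taken along the intervals $[-T,T]$. A random subset of $\mathbb Z$ is *stationary* if its law is invariant under translations. By Birkhoff's theorem its density exists almost surely, and equals the conditional probability that it contains $0$, given the invariant events. We write $A\preceq\Lambda$ if every finite subset of $A$ has a translate contained in $\Lambda$.

Let $\rho(n)>0$. Choose intervals of growing length on which the density of $\Lambda\cap(\Lambda-n)$ tends to $\rho(n)$. Let $G_n$ be a subsequential limit in law of $(\Lambda\cap(\Lambda-n))-t$, where $t$ is uniform in these intervals. Then $G_n$ is stationary and $\mathbb P(0\in G_n)=\rho(n)$. A finite set with no translate in $\Lambda\cap(\Lambda-n)$ lies in $G_n$ with probability zero. Hence, almost surely,

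$$
G_n\cup(G_n+n)\preceq\Lambda. \tag{3}
$$

Put $q_n(j)=\mathbb P(j\in G_n\mid0\in G_n)$.

**Lemma 2.** *Let $0<\delta<\Delta$. There are a finite set $F\subset\{\rho>0\}$ and $s\in(0,1)$ such that*

$$
W=\{j\in\mathbb Z:\ \max_{n\in F}q_n(j-n)>s\}
$$

*has lower density greater than $\delta$.*

*Proof.* Fix $\tau>0$ with $d^*(\Omega_\tau)>\delta$. For $n\in\Omega_\tau$, the sequence $q_n$ is real and positive definite with $q_n(0)=1$. So $q_n(j)=\int e^{ij\theta}d\sigma_n(\theta)$ for a symmetric probability measure $\sigma_n$ on the circle, and

$$
\sigma_n(\{0\})=\lim_{T\to\infty}\frac1{T^2}\sum_{j,l=1}^Tq_n(j-l)=\frac1{\rho(n)}\lim_{T\to\infty}\mathbb E\Big(\frac{|G_n\cap[1,T]|}{T}\Big)^2\ge\rho(n)>\tau .
$$

Let $\Theta$ be the countable set of all atoms of these measures. Put $\iota(j)=(e^{ij\theta})_{\theta\in\Theta}$, and let $\mathbb G$ be the closure of $\iota(\mathbb Z)$. It is a compact metrizable abelian group, which we write additively, with Haar probability measure $\nu$. For continuous $h$, the averages of $h\circ\iota$ over long intervals tend to $\int h\,d\nu$ uniformly in the position of the interval, as one checks on characters. Consequently $d^*(\iota^{-1}Y)\le\nu(Y)$ for closed $Y$, and $\iota^{-1}O$ has lower density at least $\nu(O)$ for open $O$.

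Define the real continuous function $u_n(z)=\sum_\theta\sigma_n(\{\theta\})z_\theta$. By Wiener's lemma, $q_n-u_n\circ\iota$ has mean square zero. It follows that $u_n\ge0$, since otherwise $q_n$ would be negative on a set of positive lower density. Let

$$
O=\bigcup_{n\in\Omega_\tau}\{z:u_n(z-\iota(n))>0\},\qquad Y=\overline{\iota(\Omega_\tau)}.
$$

We claim that $\nu(Y\setminus O)=0$. Given $z_0\in Y$, choose $n_i\in\Omega_\tau$ such that $\iota(n_i)\to z_0$ and $u_{n_i}$ converges weakly in $L^2(\nu)$ to some $u\ge0$. The Fourier coefficients of $u$ are nonnegative, their sum is at most $1$, and the constant coefficient is at least $\tau$. Hence $u$ is continuous and $u(0)\ge\tau$. Since translation is continuous in $L^2$,

$$
\int 1_{O^c}(z+z_0)\,u(z)\,d\nu=\lim_i\int1_{O^c}(z+\iota(n_i))\,u_{n_i}(z)\,d\nu=0 .
$$

So a neighbourhood of $z_0$ meets $O^c$ in a null set, and compactness of $Y$ proves the claim.

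Thus $\nu(O)\ge\nu(Y)\ge d^*(\Omega_\tau)>\delta$. For some finite $F\subset\Omega_\tau$ and some $s\in(0,1)$, the open set $\{z:\max_{n\in F}u_n(z-\iota(n))>2s\}$ still has measure above $\delta$. Its preimage under $\iota$ lies in $W$ up to a set of density zero. $\square$

**Lemma 3.** *Let $0<\delta<\Delta$. There are $\beta>0$ and jointly stationary sets $A_1,\dots,A_r,G$ such that, with $A=\bigcup_iA_i$, almost surely*

$$
A_i\cup G\preceq\Lambda\ \text{ for all }i,\qquad d(A)>\delta,\qquad d(G)>\beta .
$$

*Proof.* Take $F,s,W$ from Lemma 2, and let $\delta'>\delta$ be the lower density of $W$. Choose an integer $l$ with $(1-(1-s)^l)\delta'>\delta$. Let $n_1,\dots,n_r$ list each element of $F$ exactly $l$ times. Take independent sets $G^{(i)}$ with the laws of $G_{n_i}$, and put

$$
A_i=G^{(i)}+n_i,\qquad G=\bigcap_iG^{(i)} .
$$

By (3), $A_i\cup G\preceq\Lambda$. The event $\{0\in G\}$ has positive probability, and conditioned on it the $G^{(i)}$ remain independent. So for $j\in W$,

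$$
\mathbb P(j\in A\mid0\in G)=1-\prod_i\big(1-q_{n_i}(j-n_i)\big)\ge1-(1-s)^l .
$$

Averaging over $j$ gives $\mathbb E[d(A)\mid0\in G]>\delta$. Moreover,

$$
\mathbb P(0\in G,\ d(G)=0)=\mathbb E[d(G)1_{d(G)=0}]=0.
$$

Hence the event $\{d(A)>\delta,\ d(G)>\beta\}$ has positive probability for some $\beta>0$. It is invariant under translations, so conditioning on it preserves stationarity. $\square$

### A.3 Synthesis of the missing exponentials

Fix $L<2\pi\Delta$ and apply Lemma 3 with $\delta=L/2\pi$. This fixes $r$ and $\beta$.

**Lemma 4.** *For every $\eta>0$ there are an integer $R$, a realization of the sets with the properties of Lemma 3, and trigonometric polynomials*

$$
p_j(y)=\sum_{a\in A,\ |a-j|\le R}\Phi_{aj}e^{iay},\qquad|\Phi_{aj}|\le R\qquad(j\in\mathbb Z),
$$

*such that for all large $T$,*

$$
\sum_{|j|\le T}\ \sup_{|y|\le L/2}|p_j(y)-e^{ijy}|^2\le\eta^2(2T+1).
$$

*Proof.* We first recall why $d(A)>L/2\pi$ makes the span of $\{e^{iay}\}_{a\in A}$ dense in $C^0[-\frac L2,\frac L2]$. Otherwise a nonzero measure on this interval annihilates the span. Its Fourier transform is a nonzero entire function that vanishes on $A$ and is $O(e^{L|\operatorname{Im}z|/2})$. Jensen's formula on the circle of radius $t$ then gives $(2d(A)-o(1))t\le Lt/\pi+O(\log t)$, a contradiction.

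Call $j$ *good* if some $p_j$ of the stated form is uniformly within $\eta/2$ of $e^{ijy}$ on the interval. The good integers form a stationary set. By the density of the span, the probability that $0$ is good tends to $1$ as $R\to\infty$. Fix $R$ such that it exceeds $1-\eta^2/2$. In some realization the remaining integers have density at most $\eta^2/2$, and for them we put $p_j=0$. The mean of the squared errors is then asymptotically at most $\eta^2/4+\eta^2/2<\eta^2$. $\square$

### A.4 Proof of Theorem 2

Choose $\eta>0$ with $((1+\eta)^N-1)\beta^{-N/2}\le\frac14$, and fix the objects of Lemma 4. By shrinking the $A_i$, we make them disjoint without changing $A$. None of these choices depends on the target.

*Trigonometric polynomials.* Let $h$ be a real trigonometric polynomial of degree at most $K$ in each variable, with $|h|\le1$ everywhere. Put

$$
G_T=G\cap[-T,T],\quad I_T=\mathbb Z\cap[-T-K,T+K],\quad A_T=A\cap[-T-K-R,T+K+R].
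$$

Take $T$ so large that $|G_T|\ge\beta|I_T|$, $|A_T|\le2|I_T|$, and the estimate of Lemma 4 holds on $I_T$. The matrix $X=(\hat h(j-b))_{j\in I_T^N,\,b\in G_T^N}$ is a submatrix of multiplication by $h$ in the Fourier basis, so $\|X\|\le1$. Each column contains all Fourier coefficients of $h$, and therefore

$$
h(x)=|G_T|^{-N}\sum_{j\in I_T^N}\sum_{b\in G_T^N}e^{ij\cdot x}X_{jb}\,e^{-ib\cdot x}. \tag{4}
$$

Define $g$ by replacing $e^{ij\cdot x}$ in (4) with $\prod_{t=1}^Np_{j_t}(x_t)$. For $|y|\le L/2$, the vector $(e^{ijy})_{j\in I_T}$ has norm $|I_T|^{1/2}$, and it differs from $(p_j(y))_{j\in I_T}$ by at most $\eta|I_T|^{1/2}$. Taking tensor products, we obtain on $U_L$

$$
|g-h|\le|G_T|^{-N}\big((1+\eta)^N-1\big)|I_T|^{N/2}|G_T|^{N/2}\le\tfrac14 .
$$

On the other hand,

$$
g(x)=|G_T|^{-N}\sum_{a\in A_T^N}\sum_{b\in G_T^N}(\Phi^{\otimes N}X)_{ab}\,e^{i(a-b)\cdot x},
$$

where the band matrix $\Phi$ has norm at most $R(2R+1)$. Split this sum into $r^N$ parts according to the sets $A_{i_1},\dots,A_{i_N}$ that contain $a_1,\dots,a_N$. In each part and each coordinate $t$, the finite set $(A_{i_t}\cap A_T)\cup G_T$ has a translate in $\Lambda$. Translating $a_t$ and $b_t$ together leaves $a_t-b_t$ unchanged. So each part is a cross term on $\Lambda$, with indicator vectors $\alpha,\alpha'$, of weight $(|A_T|/|G_T|)^{N/2}\|\Phi\|^N$. By Lemma 1,

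$$
\operatorname{Re}g\in\mathcal M_{C_0},\qquad C_0=\big(rR(2R+1)\sqrt{2/\beta}\big)^N .
$$

This constant is independent of $h$ and $K$.

*Convergence in $C^0$.* Let $f^*\in C^0(U_L)$ with $|f^*|\le1$. Since $L<2\pi$, it has a continuous periodic extension with the same bound. A Fejér mean $h$ of high order, taken with the product kernel, satisfies $|h|\le1$ and is within $\frac14$ of $f^*$. Thus $f^*$ is within $\frac12$ of an element of $\mathcal M_{C_0}$. Apply this repeatedly to the rescaled residual. After $n$ steps, $f^*$ is within $2^{-n}$ of an element of

$$
\mathcal M_{C_0}+\mathcal M_{C_0/2}+\dots+\mathcal M_{C_0/2^{n-1}}\subset\mathcal M_{2C_0}.
$$

*Convergence in $L^p$.* A function bounded by $1$ is an $L^p$ limit of continuous functions bounded by $1$, so the previous case applies.

*Convergence in $H^k$.* Fix $L'\in(L,2\pi\Delta)$, and let $C$ be the constant just obtained for $L'$. Let $f^*\in H^k(U_L)$ with $|f^*|\le1$. For $t<1$, let $\psi(x)=f^*(tx)$ on $U_{L/t}$, extended by zero. If $t$ is close to $1$ and $\phi\ge0$ is a mollifier of sufficiently small support, then $\psi*\phi$ is within $\epsilon/2$ of $f^*$ in $H^k(U_L)$.

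Choose $f_n\in\mathcal M_C$ with $f_n\to\psi$ in $L^1(U_{L'})$. Then $f_n*\phi\to\psi*\phi$ uniformly on $U_L$, together with all derivatives. Finally, $f_n*\phi\in\mathcal M_C$, because convolution replaces the observable $M$ by $\int\phi(y)S(y)MS(y)^\dagger dy$. $\square$

## Appendix B: Proof of Theorem 3 and Corollary 1

It suffices to prove Theorem 3 for $N=1$. Indeed, we may use a target that depends on $x_1$ only, and fixing the other variables in (1) gives a univariate element of $\mathcal M_B$.

In this appendix, integrals and norms on the circle refer to $dx/2\pi$. We put $I=[-\frac L2,\frac L2]$ and $\vartheta=L/2\pi-\Delta>0$. We shall construct a random function that is concentrated on $I$ and almost orthogonal to all of $\mathcal M_B$.

### B.1 Frequencies of low redundancy

**Lemma 5.** *Let $J\ge1$ and $\tau=1/(2J^5)$. For every $K_0$ there are integers $K_1,\dots,K_J\ge K_0$ such that, with $\kappa_j=2K_j+1$ and $E_j=\{-K_j,\dots,K_j\}\setminus\Omega_\tau$,*

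$$
\sum_{j=1}^J\kappa_j^{-1/2}\sum_{n\in E_j}|\hat f(n)|\le5B\qquad\text{for all }f\in\mathcal M_B .
$$

The Cauchy–Schwarz inequality bounds each of the $J$ terms by $B$. The lemma says that their sum obeys essentially the same bound.

*Proof.* Let $\eta=J^{-2}$. Once $K_j$ is chosen, call $a,b\in\Lambda$ *$j$-neighbours* if $a-b\in E_j$. Let $Z_j$ be the set of points of $\Lambda$ with more than $\eta\kappa_j$ such neighbours. Since

$$
\eta\kappa_j1_{Z_j}\le\sum_{n\in E_j}1_{\Lambda\cap(\Lambda-n)},
$$

we have $d^*(Z_j)\le\tau/\eta$. Hence $Z_{<j}=\bigcup_{i<j}Z_i$ has upper Banach density at most $J\tau/\eta=\eta/2$. We choose $K_j\ge K_0$ inductively, so large that any $\kappa_j$ consecutive integers include at most $\eta\kappa_j$ points of $Z_{<j}$.

Write $f$ in the form (2). Suppose that $P\subset Z\times Z$ is a set of pairs $(a,b)$ in which each $a$ occurs at most $q$ times as first entry. The columns of $M$ have norm at most $B$, so

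$$
\sum_P\gamma_a|M_{ab}|\gamma_b\le\Big(\sum_P\gamma_a^2\Big)^{1/2}\Big(\sum_P|M_{ab}|^2\gamma_b^2\Big)^{1/2}\le B\sqrt q\sum_{a\in Z}\gamma_a^2 . \tag{5}
$$

The same bound holds with the two entries exchanged.

Now $\sum_{n\in E_j}|\hat f(n)|$ is at most the sum of $\gamma_a|M_{ab}|\gamma_b$ over all pairs of $j$-neighbours. To the pairs with $a\notin Z_j$, and to those with $b\in Z_{<j}$, we apply (5) with $q=\eta\kappa_j$ and $Z=\Lambda$. The pairs with $b\notin Z_j$, and those with $a\in Z_{<j}$, are treated symmetrically. All other pairs have both entries in $Z_j\setminus Z_{<j}$, and for them we use $q=\kappa_j$. This gives

$$
\kappa_j^{-1/2}\sum_{n\in E_j}|\hat f(n)|\le4B\sqrt\eta+B\sum_{a\in Z_j\setminus Z_{<j}}\gamma_a^2 .
$$

The sets $Z_j\setminus Z_{<j}$ are disjoint and $\sqrt\eta=1/J$. Summing over $j$ proves the lemma. $\square$

### B.2 Polynomials concentrated on the data interval

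**Lemma 6.** *Let $\tau>0$ and $0<\zeta<\vartheta$. For all large $K$, with $\kappa=2K+1$, there is a space $V$ of real trigonometric polynomials with frequencies in $\{-K,\dots,K\}\setminus\Omega_\tau$ such that*

$$
(\vartheta-\zeta)\kappa\le\dim V\le\vartheta\kappa,\qquad\int_{I^c}v^2\le\zeta\|v\|_2^2\quad(v\in V).
$$

*Proof.* Consider the quadratic form $\int_Iv^2$ on the $\kappa$-dimensional space of real trigonometric polynomials of degree at most $K$. Its eigenvalues $\lambda_i\in[0,1]$ are those of the matrix $(\hat1_I(j-l))_{|j|,|l|\le K}$. Hence

$$
\sum_i\lambda_i=\frac{\kappa L}{2\pi},\qquad\sum_i\lambda_i^2=\sum_{|n|<\kappa}(\kappa-|n|)\,|\hat1_I(n)|^2=\frac{\kappa L}{2\pi}-o(\kappa).
$$

So $\sum_i\lambda_i(1-\lambda_i)=o(\kappa)$, and the eigenvalues below $1-\zeta$ sum to $o(\kappa)$. The remaining eigenvectors therefore span a space of dimension at least $\kappa L/2\pi-o(\kappa)$.

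Since $\Omega_\tau$ is symmetric, excluding its frequencies imposes $|\Omega_\tau\cap[-K,K]|\le\kappa\Delta+o(\kappa)$ real linear conditions. A space of dimension at least $\vartheta\kappa-o(\kappa)$ remains, and we take a subspace of the required dimension. $\square$

### B.3 Proof of Theorem 3

Fix $J$ and $\zeta\in(0,\vartheta)$, and let $\tau=1/(2J^5)$. Take $K_0$ such that Lemma 6 holds for all $K\ge K_0$, and then take $K_1,\dots,K_J$ from Lemma 5. Let $(v_{ji})_i$ be an orthonormal basis of the space given by Lemma 6 for $K_j$. With independent standard Gaussians $\xi_{ji}$, put

$$
\mu_j=\kappa_j^{-1/2}\sum_i\xi_{ji}v_{ji},\qquad\mu=J^{-1/2}\sum_{j=1}^J\mu_j .
$$

Bessel's inequality gives $\sum_iv_{ji}(x)^2\le\kappa_j$ and $\sum_i|\hat v_{ji}(n)|^2\le1$. So $\mu(x)$ is a centred Gaussian whose variance $s(x)^2$ satisfies

$$
s^2\le1,\qquad\vartheta-\zeta\le\int s^2\le\vartheta,\qquad\int_{I^c}s^2\le\zeta .
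$$

Since $\mathbb E|\mu(x)|=\sqrt{2/\pi}\,s(x)$ and $s\ge s^2$, we obtain

$$
\mathbb E\int_I|\mu|\ge\sqrt{2/\pi}\,(\vartheta-2\zeta),\qquad\mathbb E\|\mu\|_2\le\sqrt\vartheta,\qquad\mathbb E\int_{I^c}|\mu|\le\sqrt\zeta . \tag{6}
$$

Next, let $z_{jn}=\sqrt{\kappa_j}\,|\hat\mu_j(n)|$. This is the length of a centred planar Gaussian vector with second moment at most $1$, so $\mathbb Ez_{jn}^6\le15$. For any $t>0$ we have $z_{jn}\le t+z_{jn}^3/t^2$. We insert this into Parseval's identity, and use Lemma 5 for the first term and Cauchy–Schwarz with $\|f\|_2\le B$ for the second. For every $f\in\mathcal M_B$ this gives

$$
\Big|\int\mu f\Big|\le Q:=\frac B{\sqrt J}\Big[5t+\frac1{t^2}\sum_{j=1}^J\Big(\frac1{\kappa_j}\sum_{n\in E_j}z_{jn}^6\Big)^{1/2}\Big].
$$

The variable $Q$ does not depend on $f$. With $t=J^{1/3}$,

$$
\mathbb EQ\le9BJ^{-1/6}. \tag{7}
$$

Suppose that the theorem fails for some $B$. Then every smooth $f^*$ with $|f^*|\le1$ has an approximant $f\in\mathcal M_B$ with $\int_I|f-f^*|^2<\vartheta/2$. As $|f|\le B$ on the whole circle,

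$$
\int_I\mu f^*=\int_I\mu(f^*-f)+\int\mu f-\int_{I^c}\mu f\le\sqrt{\vartheta/2}\,\|\mu\|_2+Q+B\int_{I^c}|\mu| .
$$

For each realization of $\mu$, take $f^*=\tanh(l\mu)$ and let $l\to\infty$. The left-hand side tends to $\int_I|\mu|$. Taking expectations and using (6) and (7), we find

$$
\sqrt{2/\pi}\,(\vartheta-2\zeta)\le\vartheta/\sqrt2+9BJ^{-1/6}+B\sqrt\zeta .
$$

Since $2/\pi>1/2$, this is false for large $J$ and small $\zeta$. $\square$

### B.4 Proof of Corollary 1

Let $\mathcal A_l$ be the set of $f^*\in C^0(U_L)$ whose $L^2$ distance to $\mathcal M_{B_j}$ is at most $1/j$ for all $j\ge l$. It is closed and symmetric, and it is convex by Lemma 1. If it had an interior point, it would contain a closed ball of some radius $t>0$ about the origin. Every continuous $f^*$ with $|f^*|\le1$ would then be within $1/(jt)$ of $\mathcal M_{B_j/t}$, which contradicts Theorem 3 for large $j$. So each $\mathcal A_l$ is nowhere dense, and Baire's theorem gives the claim. $\square$

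## Appendix C: Proof of Theorems 4 and 5

### C.1 Proof of Theorem 4

*Part 1.* If $D=0$, then $\rho$ vanishes and $\Delta=0$. Let $D>0$ and $l=\lfloor1/D\rfloor$, so that $(l+1)D>1$. Choose $\tau\in(0,D)$ with $\binom{l+1}2\tau<(l+1)D-1$. For any integers $t_0,\dots,t_l$, apply inclusion–exclusion to the sets $\Lambda-t_i$ on long intervals where the density of $\Lambda$ tends to $D$. This gives

$$
1\ge(l+1)D-\sum_{i<j}\rho(t_i-t_j),
$$

so some $t_i-t_j$ with $i\ne j$ lies in $\Omega_\tau$. A maximal set $F$ with no difference of distinct elements in $\Omega_\tau$ therefore has at most $l$ elements. Maximality and $0\in\Omega_\tau$ give $F+\Omega_\tau=\mathbb Z$. Hence $\Delta\ge d^*(\Omega_\tau)\ge1/l$.

*Parts 2 and 3.* The set $\Sigma=\{4^n,\,4^n+n:n\ge1\}$ has $d^*(\Sigma)=0$ and $\Sigma-\Sigma=\mathbb Z$. Given $\Lambda_0\subset\mathbb N_0$, let $H_m$ act on $m$ qubits with the $2^m$ smallest elements of $\Lambda_0\cup\Sigma$ as eigenvalues. This family is nested and universal, and it has the same $D$, $\rho$ and $\Delta$ as $\Lambda_0$.

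For part 2, take $\Lambda_0=\{l\lfloor j/(lD)\rfloor:j\ge0\}$. It has density $D$, and $\Omega_\tau\subset l\mathbb Z$ gives $\Delta\le1/l$.

For part 3, fix $t\in[0,1]$, and let $\Lambda_0$ consist of the $j\ge0$ for which $j\sqrt2$ has fractional part less than $t/2$. Equidistribution gives $\rho(n)=(t/2-\operatorname{dist}(n\sqrt2,\mathbb Z))_+$, and then $d^*(\Omega_\tau)=(t-2\tau)_+$. Thus $\Delta=t$. $\square$

### C.2 Proof of Theorem 5

*Part 1.* By Theorems 2 and 4, the set $\lfloor\Lambda\rfloor$ admits uniform approximation on some cube $U_{L_1}$ with some constant $C$. Let $L\le\min\{L_1,1/(4NC)\}$. Given $f^*\in C^0(U_L)$ with $|f^*|\le1$, extend it continuously to $U_{L_1}$ with the same bound, and choose an element of $\mathcal M_C(\lfloor\Lambda\rfloor)$ within $\frac14$ of it.

In (2), replace each integer $j\in\lfloor\Lambda\rfloor$ by a point of $\Lambda\cap[j,j+1)$, keeping $\gamma$ and $M$. On $U_L$, the unit vector $(\gamma_be^{-ib\cdot x})_b$ moves by at most $NL/2$, so the output changes by at most $CNL\le\frac14$. Thus $f^*$ is within $\frac12$ of an element of $\mathcal M_C(\Lambda)$. The iteration and the passage to $L^p$ and $H^k$ in Appendix A.4 do not use integrality, and they give the conclusion for every smaller $L$.

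*Part 2.* As in Appendix B, we may take $N=1$. Rescaling $x$ dilates $\Lambda$, which preserves the condition $d^*(\lfloor\Lambda\rfloor)=0$, so we may also take $L=\pi$. Multiplying $e^{-itx}$ by a smooth cutoff supported in $(-\pi,\pi)$ and expanding in a Fourier series gives

$$
e^{-itx}=\sum_{j\in\mathbb Z}c_j(t)e^{-ijx},\qquad|c_j(t)|\le\frac{C_1}{1+j^2}\qquad\Big(|x|\le\frac\pi2,\ 0\le t<1\Big),
$$

with an absolute constant $C_1$. For a model $f\in\mathcal M_B$ with Hamiltonian $H$, put $|\Gamma_j\rangle=c_j(H-\lfloor H\rfloor)|\Gamma\rangle$. Then on $U_\pi$,

$$
f(x)=\sum_{j,l}\langle\Gamma_j|e^{ix(\lfloor H\rfloor+j)}\,M\,e^{-ix(\lfloor H\rfloor+l)}|\Gamma_l\rangle .
$$

Choose $R$, depending only on $B$, such that the terms with $\max(|j|,|l|)>R$ contribute at most $\frac1{10}$. Expanding $|\Gamma_j\rangle$ and $|\Gamma_l\rangle$ in the eigenspaces of $\lfloor H\rfloor$ shows that each remaining term is a cross term of weight $B\|\Gamma_j\|\|\Gamma_l\|$ on

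$$
\Lambda'=\lfloor\Lambda\rfloor+\{-R,\dots,R\}.
$$

By Lemma 1, $f$ is therefore uniformly within $\frac1{10}$ of $\mathcal M_{C_2B}(\Lambda')$, with an absolute constant $C_2$.

Since $d^*(\Lambda')=0$, Theorem 3 provides a smooth target bounded by $1$ whose root mean square distance from $\mathcal M_{C_2B}(\Lambda')$ is at least $1/\sqrt2$. Its mean square distance from $\mathcal M_B(\Lambda)$ is at least $(1/\sqrt2-1/10)^2>\frac13$. $\square$
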